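# Markov's Inequality Is Tight in the Worst Case for the Output of Per-Sample Clipped SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Nobile and Grohs (2026) bound the average squared gradient norm of per-sample clipped SGD, in expectation and with high probability, when the stochastic gradients have $p$-th moment at most $\sigma^p$ for some $p\in(1,2]$. We determine the corresponding worst-case guarantee for the point that is returned.

Our lower bound covers SGD without momentum whose nonnegative sample weights, batch sizes and output index are arbitrary functions of the per-sample gradient norms. Suppose that the step sizes are at most $1/L$, where $L$ is the smoothness constant, and that the initial gap $\Delta$ satisfies $\Delta L\le\sigma^2$. For small $\epsilon$ and $\delta$, the best such method needs
$$\Theta\Big(\frac{\Delta L}{\epsilon^2}\Big(\frac{\sigma}{\epsilon}\Big)^{\frac p{p-1}}\delta^{-\frac{3p-2}{2p-2}}\Big)$$
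samples to return an $\epsilon$-stationary point with probability $1-\delta$. This is the bound given by Markov's inequality. In the same setting, no higher moment of the gradient norm decays faster than the second.

Under a centered moment assumption, we remove the bound on the step sizes. We also show that the classical $O(\epsilon^{-2}\delta^{-1}+\epsilon^{-4}\delta^{-2})$ complexity of SGD with a randomly selected iterate cannot be improved by any prescribed step-size schedule and output distribution, even for bounded additive noise.

## 1 Introduction

This paper concerns the search for stationary points of
$$\min_{x\in\mathbb R^d}F(x),$$
where $F$ is $L$-smooth, may be non-convex, and is accessed through unbiased stochastic gradients. The noise may be heavy-tailed, in the sense that only a moment of order $p\in(1,2]$ is bounded.

For this problem, Nobile and Grohs (2026) introduced *per-sample clipped SGD* (PS-Clip-SGD), which shrinks each stochastic gradient according to its own norm before averaging the batch. They emphasize two features of their analysis. It controls the average of the *squared* gradient norms, whereas the guarantee of Hübler et al. (2025) for Normalized SGD controls first powers. It also holds with probability $1-\delta$ at a cost that is polylogarithmic in $1/\delta$.

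Each feature raises a question. Can the exponent be increased again, beyond two? And can the high-probability bound be transferred from an average over the trajectory to the point that is returned? Both questions ask how often the gradient at an iterate is much larger than its typical size.

Let $\varepsilon_N^2$ denote the order of the mean squared gradient norm after $N$ samples. By Markov's inequality, a randomly chosen iterate $\hat x$ satisfies
$$\mathbb P\big(|\nabla F(\hat x)|\ge r\big)=O(\varepsilon_N^2/r^2).\tag{1}$$
There are reasons to expect a much better bound. Clipping gives the updates light tails, and gradient descent leaves steep regions quickly. Moreover, the method computes every per-sample gradient norm, and it could use these numbers to adjust its parameters or to reject bad iterates. We show that in the worst case none of this improves (1) by more than a constant factor.

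### 1.1 Our contributions

We study *norm-based methods*, which move along a weighted sum of the current stochastic gradients and base every decision on the per-sample norms seen so far.

Under the moment assumption of Nobile and Grohs, with step sizes at most $1/L$ and $\Delta L\le\sigma^2$, we prove that (1) is tight for every such method. This holds at every level $r$ between $\varepsilon_N$ and $\sqrt{\Delta L}/100$ (Theorem 3.1). It yields the sample complexity of the class up to constants depending on $p$, including a polynomial dependence on $1/\delta$. It also shows that two is the largest exponent for which the rate $\varepsilon_N$ can hold within the class.

We then allow arbitrarily large steps. The same lower bound holds if the moment assumption is centered (Theorem 3.5). For plain SGD with a prescribed schedule, bounded additive noise suffices and the condition $\Delta L\le\sigma^2$ can be dropped. This proves that both terms in the confidence bound of Ghadimi and Lan (2013) are necessary for their method (Theorem 3.6).

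### 1.2 Related work

At a constant confidence level, Drori and Shamir (2020) proved an $\Omega(\epsilon^{-4})$ lower bound for SGD, and Arjevani et al. (2023) proved it for general algorithms. Heavy-tailed versions appear in Zhang et al. (2020) and Liang and Luo (2026). These results concern gradients of the typical size $\varepsilon_N$, and they do not give the tail in (1).

Ghadimi and Lan (2013, (2.20)) derived the complexity $O(\epsilon^{-2}\delta^{-1}+\sigma^2\epsilon^{-4}\delta^{-2})$ from Markov's inequality. They considered its dependence on $\delta$ pessimistic, and added a validation phase that compares the norms of *averaged* stochastic gradients. Madden et al. (2024) refined this post-processing. Wu (2026, Section 7.4) points out that a high-probability bound on the trajectory average gives a Markov-type bound for a sampled iterate. We know of no earlier matching lower bound.

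Polynomial dependence on $1/\delta$ is known for unclipped SGD under bounded variance (Sadiev et al., 2023). There it is caused by a rare large sample, and clipping removes it. Armacki et al. (2026) prove exponentially small lower bounds on the tail of the best iterate of SGD and clipped SGD. Our bounds are polynomial, persist under per-sample clipping, and need only bounded noise when $p=2$.

The closest work is that of Drori and Shamir (2020). They show that a deterministic, continuous output rule can be made to land on a steep part of the objective, which leaves randomized outputs open. Their $\Omega(\epsilon^{-4})$ bound permits more general step and output rules than ours. From its proof we borrow the idea of letting noise in fresh coordinates raise the objective onto plateaus, and then modifying the function to bound it from below.

The bias caused by clipping rare samples underlies the lower bounds of Koloskova et al. (2023). An ascent followed by a descent is also used in a recent example for AdaGrad-Norm (arXiv:2612.48379). Our construction combines these effects with randomly timed steep regions, and with noise that makes the per-sample norms uninformative.

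## 2 Preliminaries

**Notation.** The Euclidean norm is $|\cdot|$, and $L$-smooth means that the gradient is $L$-Lipschitz. All methods start at $x_1=0$. For a budget of $N\ge1$ samples we put
$$p'=\frac p{p-1},\qquad \varepsilon_N=\Big(\frac{\Delta L\sigma^{p'}}{N}\Big)^{\frac1{p'+2}},\qquad c=10^{-8}.$$
Note that $p'+2=\frac{3p-2}{p-1}$. We have not optimized numerical constants.

**Assumptions 2.1.** The function $F:\mathbb R^d\to\mathbb R$ is $L$-smooth and $F(0)-\inf F\le\Delta$. Each oracle call at $x$ returns $g(x,\xi)$ for a fresh independent copy of $\xi$. For every $x$,

- (i) $\mathbb E\,g(x,\xi)=\nabla F(x)$,
- (ii) $\mathbb E|g(x,\xi)|^p\le\sigma^p$.

These are the assumptions of Nobile and Grohs, and they imply $|\nabla F|\le\sigma$. Worst cases are taken over all dimensions $d$. In Section 3.2 we replace (ii) by the centered condition

- (ii′) $\mathbb E|g(x,\xi)-\nabla F(x)|^p\le\sigma^p$.

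**Definition 2.2.** At iteration $t$, a *norm-based method with budget $N$* draws $n_t\ge1$ stochastic gradients $g_t^{(1)},\dots,g_t^{(n_t)}$ at $x_t$ and sets
$$x_{t+1}=x_t-\sum_{k=1}^{n_t}w_t^{(k)}g_t^{(k)},\qquad w_t^{(k)}\ge0.$$
It stops after $T$ iterations, with $\sum_{t\le T}n_t\le N$, and returns $\hat x=x_{\hat t}$ for some $\hat t\le T+1$.

The decisions to draw another sample or to stop, the weights, and the index $\hat t$ are measurable functions of an independent random seed and of the norms of all stochastic gradients drawn so far. These functions may depend on $p,\sigma,L,\Delta,N$ and on the target accuracy and confidence, but not on $d$.

We call $h_t=\sum_kw_t^{(k)}$ the step size. The method has *bounded steps* if $h_t\le1/L$ always holds.

PS-Clip-SGD is the case
$$w_t^{(k)}=\frac{\eta_t}{n}\min\Big\{1,\frac{\alpha k^{1/\beta}}{|g_t^{(k)}|}\Big\}.$$
It has bounded steps under the condition $\eta_t<1/L$ imposed by Nobile and Grohs. The definition also includes mini-batch SGD, constant thresholds, thresholds that track a quantile of the norms, and per-sample normalization. With batch size one, it includes Clip-SGD, Normalized SGD and AdaGrad-Norm. It excludes momentum and rules that use the norm of an averaged gradient.

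## 3 Main results

Our benchmark is the in-expectation theorem of Nobile and Grohs. If $\Delta L\le\sigma^2$, then PS-Clip-SGD with a suitable batch size and a uniformly chosen output uses at most $N$ samples and satisfies
$$\mathbb E|\nabla F(\hat x)|^2\le24\,\varepsilon_N^2,\qquad\text{and hence}\qquad\mathbb P\big(|\nabla F(\hat x)|\ge r\big)\le24\,\frac{\varepsilon_N^2}{r^2}.\tag{2}$$
Appendix A gives the parameters. Section 3.1 matches (2) under the same assumptions, and Section 3.2 treats large steps.

### 3.1 Lower bound for bounded steps

**Theorem 3.1.** *Let $\Delta L\le\sigma^2$ and $0<r\le\sqrt{\Delta L}/100$. For every norm-based method with budget $N$ and bounded steps, there is a problem in dimension $O(N^2)$ that satisfies Assumptions 2.1 and on which*
$$\mathbb P\big(|\nabla F(\hat x)|\ge r\big)\ge c\min\Big\{1,\frac{\varepsilon_N^2}{r^2}\Big\}.\tag{3}$$
*If $p=2$, the problem also satisfies $|g(x,\xi)|\le\sigma$ for all $x$ and $\xi$.*

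We describe the idea for $L=1$ and $r\ge\varepsilon_N$, measuring time by the sum of the step sizes.

One coordinate descends a staircase whose steep parts have slope about $r$. They are met at random intervals of order $r^2/\varepsilon_N^2$. At any given time, the iterate is therefore on a steep part with probability of order $\varepsilon_N^2/r^2$.

Each steep part lowers the objective by about $r^2$, so a long run would exhaust the gap $\Delta$. The noise prevents this. If the method gives small weights to the rare large samples, the resulting bias drives a second coordinate uphill. If it gives them large weights, they throw unused coordinates onto high plateaus. For any choice of weights, the two effects together make up for the descent.

Finally, symmetric noise in a dummy coordinate makes the per-sample norms independent of the iterate, so the method cannot detect the steep parts. The full argument is in Appendix B.

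Combining (2) and (3) determines the cost of confidence.

**Corollary 3.2.** *Let $\Delta L\le\sigma^2$, $0<\epsilon\le\sqrt{\Delta L}/100$ and $0<\delta<c$. Consider the smallest budget with which a norm-based method with bounded steps guarantees $\mathbb P(|\nabla F(\hat x)|\ge\epsilon)\le\delta$ under Assumptions 2.1. Up to factors depending only on $p$, it equals*
$$\frac{\Delta L}{\epsilon^2}\Big(\frac\sigma\epsilon\Big)^{\frac p{p-1}}\delta^{-\frac{3p-2}{2p-2}},$$
*and PS-Clip-SGD attains it.*

The exponent of $1/\delta$ is $2$ for $p=2$ and tends to infinity as $p\to1$. This is consistent with the high-probability theorem of Nobile and Grohs, because a small average of squares leaves room for a fraction $\varepsilon_N^2/r^2$ of iterates with gradient norm $r$.

Taking $r$ as large as possible answers the question about higher powers.

**Corollary 3.3.** *Let $\Delta L\le\sigma^2$, $\varepsilon_N\le\sqrt{\Delta L}/100$ and $q\ge2$. Then*
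$$c\Big(\frac{\sqrt{\Delta L}}{100}\Big)^{q-2}\varepsilon_N^2\;\le\;\inf\,\sup\;\mathbb E|\nabla F(\hat x)|^q\;\le\;24\,\sigma^{q-2}\varepsilon_N^2.$$
*The infimum is over norm-based methods with budget $N$ and bounded steps, and the supremum is over problems satisfying Assumptions 2.1.*

Thus all moments of order $q\ge2$ decay at the same rate $N^{-2(p-1)/(3p-2)}$. If $\hat t$ is drawn with probabilities proportional to $\eta_t$, the moment is the weighted average used by Nobile and Grohs, with exponent $q$ in place of $2$. No choice of thresholds makes this average $O(\varepsilon_N^q)$ for any $q>2$.

A high-probability bound of order $\varepsilon_N^q\,\mathrm{polylog}(N/\delta)$ on the average is impossible as well. Since $|\nabla F|\le\sigma$, the choice $\delta=N^{-q}$ would turn it into a bound in expectation that contradicts the corollary.

**Remark 3.4.** If $\Delta L>\sigma^2$, Theorem 3.1 applies with $\Delta$ lowered to $\sigma^2/L$, which preserves the exponents of $N$, $r$ and $\delta$. Also, suppose that the method uses its seed only to choose $\hat t$ and that $9\Delta L\le\sigma^2$. Then (3) holds, with $c/9$ in place of $c$, for an oracle $g=\nabla_xf(x,\xi)$ that comes from sample losses with $\mathbb Ef(\cdot,\xi)=F$.

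### 3.2 Lower bounds for unrestricted steps

A long step could jump over the staircase. To deal with this, we place each steep part in its own coordinate. The objective need no longer be globally Lipschitz, so we pass to the centered moment condition.

**Theorem 3.5.** *Let $\Delta L\le\sigma^2$ and $0<r\le\sqrt{\Delta L}/100$. For every norm-based method with budget $N$, there is a problem that satisfies Assumptions 2.1 with (ii′) in place of (ii) and on which (3) holds.*

When the schedule is prescribed, there is no need to disguise the norms, and the noise can be independent of $x$.

**Theorem 3.6.** *Let $\sigma\ge0$ and $0<r\le\sqrt{\Delta L}/100$. Fix step sizes $\eta_1,\dots,\eta_N\ge0$, and let $\hat t\in\{1,\dots,N+1\}$ have any prescribed distribution and be independent of the noise. There are an $L$-smooth $F$ with $F(0)-\inf F\le\Delta$ and i.i.d. centered vectors $\xi_t$ with $|\xi_t|\le\sigma$ such that the iterates $x_{t+1}=x_t-\eta_t(\nabla F(x_t)+\xi_t)$ satisfy*
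$$\mathbb P\big(|\nabla F(x_{\hat t})|\ge r\big)\ge\frac c2\min\Big\{1,\ \frac1{r^2}\Big(\frac{\Delta L}N+\sigma\sqrt{\frac{\Delta L}N}\Big)\Big\}.$$

For $\epsilon\le\sqrt{\Delta L}/100$ and $\delta<c/2$, SGD with such an output therefore needs
$$\Omega\Big(\frac{\Delta L}{\epsilon^2\delta}+\frac{\Delta L\sigma^2}{\epsilon^4\delta^2}\Big)$$
samples. This matches the bound that follows from Ghadimi and Lan (2013, (2.17) and (2.19)) in all parameters. Under bounded noise, their two-phase method is polylogarithmic in $1/\delta$. The gain from validation thus cannot be obtained by tuning the schedule or the output distribution. Both theorems are proved in Appendix C.

## 4 Conclusion

For norm-based methods with bounded steps and $\Delta L\le\sigma^2$, the second-moment bound of Nobile and Grohs determines the best worst-case tail of the output at all levels up to $\sqrt{\Delta L}/100$. Their method attains this tail, and adaptive thresholds or selection by per-sample norms cannot improve it.

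The results have several limitations. The examples are high-dimensional and depend on $N$ and $r$, so they do not describe the asymptotic behavior on a fixed problem. The dependence on $\Delta$ when $\Delta L>\sigma^2$ is settled only for plain SGD. Finally, we do not cover momentum, averaged iterates, or the mini-batch clipping that Nobile and Grohs use with gradient accumulation. Mini-batch norms reveal more about the true gradient, and it would be interesting to know how the best tail depends on the mini-batch size.

## A Known results used in the proofs

**Theorem A.1** (Nobile and Grohs, 2026, Theorem 3.1, for $\eta_t=1/(2L)$). *Under Assumptions 2.1, PS-Clip-SGD with batch size $n$, $\alpha=\sigma$, $\beta=p$ and $\eta_t=1/(2L)$ satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E|\nabla F(x_t)|^2\le\frac{4\Delta L}T+8\sigma^2n^{-2/p'}.$$

To deduce (2), suppose first that $\varepsilon_N^2\le\Delta L\le\sigma^2$. Then $(\sigma/\varepsilon_N)^{p'}=N\varepsilon_N^2/(\Delta L)$ lies in $[1,N]$. Let $n$ be its ceiling, and let $T=\lfloor N/n\rfloor\ge\Delta L/(4\varepsilon_N^2)$. The right-hand side above is then at most $24\varepsilon_N^2$. If $\varepsilon_N^2>\Delta L$, take $n=T=1$ and use $|\nabla F(x_1)|^2\le2\Delta L$.

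The next lemma is an application of the convex-envelope extension technique (Azagra et al., 2018). It plays the role of Lemma 1 in Drori and Shamir (2020). We include its proof.

**Lemma A.2.** *Let $H$ be $1$-smooth, and let $\mathcal S$ be a nonempty set on which $H-\frac12|\nabla H|^2\ge-\Delta$. There is a $1$-smooth $F\ge-\Delta$ with $F=H$ and $\nabla F=\nabla H$ on $\mathcal S$.*

*Proof.* For $z\in\mathcal S$, the quadratic
$$Q_z(x)=H(z)+\langle\nabla H(z),x-z\rangle+\tfrac12|x-z|^2$$
dominates $\max\{H,-\Delta\}$. Put $\omega(x)=\frac12|x|^2$, and let $G$ be the convex biconjugate of $\inf_{z\in\mathcal S}(Q_z+\omega)$. Since $\max\{H,-\Delta\}+\omega$ is convex and continuous,
$$\max\{H,-\Delta\}\le G-\omega\le Q_z\qquad(z\in\mathcal S).$$
The conjugate $G^*=\sup_z(Q_z+\omega)^*$ is a supremum of quadratics with Hessian $\frac12\mathrm{Id}$, so it is $\frac12$-strongly convex. Hence $G$ is convex and $2$-smooth, and $F=G-\omega$ is $1$-smooth. The displayed inequalities give the remaining claims. ∎

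## B Proof of the lower bound for bounded steps

Rescaling $x$ by $\sqrt L$ replaces $(L,\sigma,r,\varepsilon_N,h_t)$ by $(1,\sigma/\sqrt L,r/\sqrt L,\varepsilon_N/\sqrt L,Lh_t)$ and preserves $\Delta$. We therefore take $L=1$ in the constructions here and in Appendix C.

We start with the staircase.

**Lemma B.1.** *Let $r>0$ and $m\ge10$. There is a random $\frac12$-smooth function $C:\mathbb R\to\mathbb R$, with $C(0)=0$ and $|C'|\le3r$, that has the following property. For every deterministic sequence $h_i\in[0,1]$, define $y_1=0$ and $y_{i+1}=y_i-h_i\nabla C(y_i)$. Then, for every $t$,*
$$|\nabla C(y_t)|\le3r\quad\text{and}\quad C(y_t)\ge-90r^2-\frac{10r^2}m\sum_{i<t}h_i\tag{4}$$
*for every realization of $C$, and*
$$\mathbb P\big(|\nabla C(y_t)|\ge r\big)\ge\frac1{500m}.\tag{5}$$

*Proof.* Let $\lambda_0$ be uniform on $[0,20m]$ and let $\lambda_1,\lambda_2,\dots$ be uniform on $[m,20m]$, all independent. Define a continuous function $U:\mathbb R\to(0,1]$ as follows. It equals $e^{-\lambda_0}$ on $(-\infty,0]$, and then rises with slope $1$ until it reaches the value $1$ at a point $P_1$. From each peak $P_j$ it falls with slope $-1$ to the value $e^{-\lambda_j}$, and rises with slope $1$ to the value $1$ at the next peak $P_{j+1}$. Set
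$$C(y)=-90r^2\int_0^{y/(30r)}U.$$
Then $C'(y)=-3rU(y/(30r))$, which is $\frac1{10}$-Lipschitz and bounded by $3r$. In the variables $Y_i=y_i/(30r)$ and $k_i=h_i/10\le0.1$, the recursion is
$$Y_{i+1}=Y_i+k_iU(Y_i).$$

Call $\vartheta(Y)=\int_0^Y1/U$ the phase of $Y\ge0$. We have $\vartheta(P_1)=\lambda_0$ and $\vartheta(P_{j+1})-\vartheta(P_j)=2\lambda_j$. Moreover, $-\log U(Y)$ is the distance in phase from $Y$ to the nearest peak. On $[Y_i,Y_{i+1}]$ the ratio $U/U(Y_i)$ lies in $[0.9,1.1]$, so
$$\frac{k_i}{1.1}\le\vartheta(Y_{i+1})-\vartheta(Y_i)\le\frac{k_i}{0.9}\le\frac19.\tag{6}$$

The valleys of $U$ cut $[0,\infty)$ into intervals. Each has phase length at least $m$, and the integral of $U$ over it is at most $1$. Hence
$$\int_0^{Y_t}U\le1+\frac{\vartheta(Y_t)}m\le1+\frac1{9m}\sum_{i<t}h_i,$$
which proves (4).

For (5), fix $t$. It suffices to bound the probability that $U(Y_t)\ge1/e$. Put $R_0=\sum_{i<t}k_i$.

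Suppose that $R_0\le19m$, and let $\Lambda=\sum_{i<t}\log(1+k_i)\le19m$. With probability $1/(20m)$ we have $\lambda_0\in[\Lambda,\Lambda+1]$. The iterates up to time $t$ then stay on the first rising segment, and $U(Y_t)=e^{\Lambda-\lambda_0}\ge1/e$. This proves (5) in this case.

Now suppose that $R_0>19m$. For $j\ge1$, let $\tau_j$ be the first $i\le t$ with $Y_i\ge P_j$, or $t$ if there is none. Put $R_j=\sum_{\tau_j\le i<t}k_i$. The quantities $\tau_j$, $Y_{\tau_j}$ and $R_j$ depend only on $\lambda_0,\dots,\lambda_{j-1}$. By (6), a peak is overshot by at most $1/9$ in phase, and therefore
$$\begin{aligned}R_0-R_1&\le1.1(\lambda_0+\tfrac19),\\ R_j-R_{j+1}&\le1.1(2\lambda_j+\tfrac19)\le2.3\lambda_j,\\ R_j-R_{j+1}&\ge0.9(2\lambda_j-\tfrac19)\ge1.7\lambda_j\qquad\text{if }R_{j+1}>0.\end{aligned}\tag{7}$$
Call $j\ge1$ *favorable* if $3m\le R_j\le33m$.

*Step 1: a favorable index exists with probability at least $3/38$.* With probability $1/2$ we have $\lambda_0\le10m$, and then $R_1\ge3m$. On this event, let $j\ge1$ be the first index with $R_j\le49m$. Each decrement is at most $46m$, so $R_j\ge3m$. If $R_j\le33m$, then $j$ is favorable. Otherwise, with conditional probability $3/19$ we have $\lambda_j\in[10m,13m]$, and (7) gives $3m\le R_{j+1}\le32m$.

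*Step 2: given $\lambda_0,\dots,\lambda_{j-1}$ for which $j$ is favorable, $U(Y_t)\ge1/e$ has conditional probability at least $1/(38m)$.* Regard $\lambda=\lambda_j$ as a variable and put $\gamma=e^{-\lambda}$. Modify $U$ by continuing its rise beyond $P_{j+1}$ indefinitely. To the right of $P_j$, the modified function equals $\max\{D,2\gamma-D\}$, where $D=1+P_j-Y$.

Let $W(\lambda)$ be its value at the $t$-th iterate of the modified recursion. This is a continuous function of $\lambda$. The two recursions agree until they pass $P_{j+1}$, so $W(\lambda)\le1$ implies $U(Y_t)=W(\lambda)$.

For $\tau_j\le i\le t$ put
$$D_i=(1+P_j-Y_{\tau_j})\prod_{\tau_j\le l<i}(1-k_l).$$
These numbers do not depend on $\lambda$, and $D_{\tau_j}\ge0.9>\gamma$. If $\gamma<D_t$, then $W=D_t$. Otherwise, with $i$ the first index such that $D_i\le\gamma$,
$$W=(2\gamma-D_i)\prod_{i\le l<t}(1+k_l).$$
On each of the finitely many intervals where $i$ is constant,
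$$\Big|\frac{d\log W}{d\lambda}\Big|=\frac{2\gamma}{2\gamma-D_i}\le2.$$
Thus $\log W$ is $2$-Lipschitz on $[m,20m]$.

For $\lambda=m$, (7) gives $R_{j+1}>0$, so $W(m)\ge1$. For $\lambda=20m$, (6) gives $\vartheta(Y_t)-\vartheta(P_j)\in[2m,37m]$, while the next peak is at phase distance $40m$ from $P_j$. So $W(20m)\le e^{-2m}$. It follows that $\log W\in[-1,0]$ on a set of length at least $1/2$. Since $\lambda$ has density $1/(19m)$, Step 2 is proved.

The event that $j$ is the first favorable index depends only on $\lambda_0,\dots,\lambda_{j-1}$. Summing over $j$ gives a probability of at least $\frac3{38}\cdot\frac1{38m}\ge\frac1{500m}$. ∎

The second component stores the increase in the objective caused by the noise. Its coordinates come in pairs, arranged so that an equal displacement of both puts at least one of them on a plateau.

**Lemma B.2.** *Let $a>0$ and let $J,M$ be positive integers. Index the coordinates of $\mathbb R^{2M}$ by $(j,\iota)\in\{1,\dots,M\}\times\{0,1\}$. There are sets $Z_0,Z_1\subset\mathbb R$, with $0\in Z_0\cap Z_1$ and $Z_0\cup Z_1=\mathbb R$, and a $\frac12$-smooth function $\Phi:\mathbb R^{2M}\to\mathbb R$ such that:*

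1. *$\Phi(0)=0$ and $|\nabla\Phi|^2\le16Ja^2$ everywhere;*
2. *$\partial_{j,\iota}\Phi(v)=0$ whenever $v_{j,\iota}\in Z_\iota$;*
3. *$\Phi(v)\ge a\sum_{i\in Q}|v_i|-96Ja^2$ for every set $Q$ of at most $J$ coordinates.*

*Proof.* Put $\ell=32a$. Let $\theta_\iota$ be the even function with $\theta_\iota(0)=0$ whose derivative at $u\ge0$ is
$$\theta_\iota'(u)=\begin{cases}\frac8\ell\operatorname{dist}(u,\ell\mathbb Z)&\text{if }\lfloor u/\ell\rfloor\equiv\iota\pmod2,\\0&\text{otherwise.}\end{cases}$$
This derivative is bounded by $4$ and is $(8/\ell)$-Lipschitz. Since $\theta_\iota(2k\ell)=2k\ell$ for integers $k\ge0$, we have $\theta_\iota(u)\ge|u|-64a$. Let $Z_\iota$ be the zero set of $\theta_\iota'$, and define $\Theta(v)_{j,\iota}=\theta_\iota(v_{j,\iota})$.

With $\mathcal K=\{\kappa:\|\kappa\|_\infty\le a,\ |\kappa|^2\le Ja^2\}$, set
$$\Psi(u)=\max_{\kappa\in\mathcal K}\big\{\langle\kappa,u\rangle-32|\kappa|^2\big\},\qquad\Phi=\Psi\circ\Theta.$$
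The gradient $\nabla\Psi(u)$ is the projection of $u/64$ onto $\mathcal K$. We have $\nabla\Phi(v)=\Theta'(v)\nabla\Psi(\Theta(v))$, where $\Theta'(v)$ is diagonal. This gives claims 1 and 2, and shows that $\nabla\Phi$ has Lipschitz constant at most $16/64+8a/\ell=1/2$. For claim 3, take $\kappa$ equal to $a$ on $Q$ and to $0$ elsewhere. ∎

**The objective.** Set
$$s=\frac\sigma{10},\qquad b=\frac{\min\{\varepsilon_N,r\}}{100},\qquad m=\frac{10r^2}{b^2},\qquad\rho=\begin{cases}(b/s)^{p'}&\text{if }p<2,\\1&\text{if }p=2,\end{cases}$$
$$S=s\rho^{-1/p},\qquad a=\frac{3b^2}{\rho S},\qquad J=\lceil4N\rho\rceil,\qquad M=4J^2.$$
The hypothesis $\Delta\le\sigma^2$ gives $b\le s$. Hence $\rho\le1$, $s\le S$ and $b\le\rho S$.

For $p<2$ we have $a=3b$, and for $p=2$ we have $a=3b^2/s$ and $J=4N$. The definition of $\varepsilon_N$ gives $Nb^2(b/s)^{p'}\le10^{-6}\Delta$. In both cases, therefore,
$$Ja^2\le36Nb^2(b/s)^{p'}+9b^2\le4\cdot10^{-5}\Delta.$$
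Together with $r^2\le10^{-4}\Delta$, this yields
$$90r^2+96Ja^2\le\frac\Delta2,\qquad9r^2+b^2+16Ja^2\le\frac\Delta{100}.\tag{8}$$

Let $C$ be a $\frac12$-smooth function with $C(0)=0$, in any dimension. With $z\in\mathbb R$ and $\Phi$ from Lemma B.2, define
$$H(y,z,v)=C(y)+bz+\Phi(v),\qquad\mathcal S=\Big\{H\ge-\frac\Delta2,\ |\nabla H|^2\le\frac\Delta{100}\Big\}.$$
The function $H$ is $\frac12$-smooth. Let $F$ be any differentiable function of $(y,z,v)$ with $\nabla F=\nabla H$ on $\mathcal S$. We add a dummy coordinate $o$, on which $F$, $H$ and membership in $\mathcal S$ do not depend. Since $\Delta\le\sigma^2$, we have $|\nabla F|\le s$ on $\mathcal S$.

**The oracle.** Let $\xi=(I,j,\zeta,\zeta')$ have independent components. Here $I$ is Bernoulli with mean $\rho$, the index $j$ is uniform on $\{1,\dots,M\}$, and $\zeta,\zeta'$ are uniform signs. We call a sample *marked* if $I=1$. Put $\nu=4S$ for a marked sample and $\nu=4s$ otherwise.

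Writing $e_z,e_o,e_{j,\iota}$ for the coordinate vectors, define at points with $|\nabla F(x)|\le s$
$$\tilde g=\nabla F(x)+2b\Big(\frac I\rho-1\Big)e_z+I\zeta S\,\frac{e_{j,0}+e_{j,1}}{\sqrt2},\qquad g=\tilde g+\zeta'\sqrt{\nu^2-|\tilde g|^2}\;e_o.\tag{9}$$
At all other points let $g=\nabla F(x)$.

The square root is well defined. Indeed, $|\tilde g|\le s+2b\le4s$ if $I=0$, and $|\tilde g|\le s+2b/\rho+S\le4S$ if $I=1$. The oracle is unbiased. Wherever $|\nabla F(x)|\le s$, it satisfies
$$|g|=\nu,\qquad\mathbb E|g|^p\le2(4s)^p\le(8s)^p,\qquad\mathbb E|g-\nabla F(x)|^p\le(9s)^p.\tag{10}$$

**The trajectory.** Generate $\xi_1,\dots,\xi_N$ in advance, to be used in this order. Feeding the numbers $\nu_1,\nu_2,\dots$ to the method as the observed norms produces batch sizes, weights, step sizes $h_t$, a horizon $T$ and an index $\hat t$. We call these the *reference decisions*. They depend only on the seed and on $I_1,\dots,I_N$, and in particular not on $C$.

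Let $\mathcal E$ be the event that at most $J$ samples are marked and that the marked samples have distinct indices $j$. Markov's inequality and a union bound give
$$\mathbb P(\mathcal E)\ge1-\frac{N\rho}J-\frac{J^2}{2M}\ge\frac58.$$

**Proposition B.3.** *Let $y_t$ be the gradient descent iterates for $C$, started at $0$, with the reference step sizes. Suppose that $\mathcal E$ occurs and that (4) holds for all $t\le T+1$. Then the method makes the reference decisions, all its iterates lie in $\mathcal S$, and*
$$|\nabla F(\hat x)|\ge|\nabla C(y_{\hat t})|.$$

*Proof.* We use induction on $t$. Assume that $x_i\in\mathcal S$ for all $i<t$, which is vacuous for $t=1$. By (10), the first $t-1$ iterations follow the reference decisions. The noise has no $y$-component, so the $y$-component of $x_t$ is $y_t$.

Let $B_t$ be the total weight given to marked samples in these iterations. The $z$-component of each stochastic gradient was $-b+2bI/\rho$. Hence
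$$bz_t=b^2\sum_{i<t}h_i-\frac{2b^2}\rho B_t.\tag{11}$$

By claim 2 of Lemma B.2, the pair $(v_{j,0},v_{j,1})$ remains zero until a marked sample with index $j$ is used. If that sample has weight $w$, both coordinates become $-w\zeta S/\sqrt2$. This number belongs to $Z_\iota$ for some $\iota$. The coordinate $(j,\iota)$ then has zero partial derivative, and on $\mathcal E$ it receives no further noise. It therefore keeps its value up to time $t$.

Apply claim 3 to these coordinates, taking one for each marked sample used so far. We obtain
$$\Phi(v_t)\ge\frac{aS}{\sqrt2}B_t-96Ja^2\ge\frac{2b^2}\rho B_t-96Ja^2.\tag{12}$$
By (4) and the choice of $m$, we also have $C(y_t)\ge-90r^2-b^2\sum_{i<t}h_i$. Adding this to (11) and (12) cancels every term that depends on the weights:
$$H(x_t)\ge-90r^2-96Ja^2.$$
Moreover, $|\nabla H(x_t)|^2\le9r^2+b^2+16Ja^2$. By (8), $x_t\in\mathcal S$, which completes the induction. The last claim holds because $\nabla C(y_{\hat t})$ is a block of the vector $\nabla F(\hat x)=\nabla H(\hat x)$. ∎

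*Proof of Theorem 3.1.* Draw $C$ from Lemma B.1, independently of the samples and the seed. Since $|C'|\le3r$, (8) gives $|\nabla H|^2\le\Delta/100$ everywhere. Define
$$F=\Gamma\circ H,\qquad\Gamma(0)=0,\qquad\Gamma'(u)=\min\big\{1,\max\{0,\,2+2u/\Delta\}\big\}.$$
Then $F(0)=0$, $F\ge-\Delta$, and $\nabla F=\nabla H$ on $\mathcal S$. The Lipschitz constant of $\nabla F$ is at most $\frac12+\frac2\Delta\cdot\frac\Delta{100}\le1$.

We have $|\nabla F|\le s$ everywhere, so (10) verifies Assumptions 2.1 for every realization of $C$. If $p=2$, then $|g|=4s\le\sigma$. The dimension is $2M+3=O(N^2)$.

Condition on the samples and the seed. This fixes $\mathcal E$, the reference step sizes $h_t\in[0,1]$ and the index $\hat t$, and it leaves the law of $C$ unchanged. By (5),
$$\mathbb P\big(\mathcal E,\ |\nabla C(y_{\hat t})|\ge r\big)\ge\frac12\cdot\frac1{500m}=c\min\Big\{1,\frac{\varepsilon_N^2}{r^2}\Big\}.\tag{13}$$
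By Fubini's theorem, the same bound holds for some fixed realization of $C$. Proposition B.3 now gives (3). ∎

*Proof of Corollaries 3.2 and 3.3.* Take $r=\epsilon$. By (3), a failure probability of at most $\delta<c$ requires $\varepsilon_N^2\le\delta\epsilon^2/c$. By (2), $\varepsilon_N^2\le\delta\epsilon^2/24$ suffices. Solving for $N$ proves Corollary 3.2.

For Corollary 3.3, the lower bound is (3) with $r=\sqrt{\Delta L}/100$, multiplied by $r^q$. The upper bound follows from (2) and $|\nabla F|\le\sigma$. ∎

*Proof of the claim on sample losses in Remark 3.4.* Use the problem constructed for $\sigma/3$, so that $s=\sigma/30$. This reduces $\varepsilon_N^2$ by a factor of at most $9$. Since $\xi$ takes finitely many values, the method can visit only finitely many points $x^{(l)}$.

Choose disjoint balls of a common radius $\varrho$ around them. Choose smooth cutoffs $\chi_l$ supported in these balls, with $0\le\chi_l\le1$, $\chi_l(x^{(l)})=1$ and $|\nabla\chi_l|\le2/\varrho$. Set
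$$f(x,\xi)=F(x)+\sum_l\chi_l(x)\big\langle g(x^{(l)},\xi)-\nabla F(x^{(l)}),\,x-x^{(l)}\big\rangle.$$
Then $\mathbb Ef(\cdot,\xi)=F$, and $\nabla f=g$ at every $x^{(l)}$, so the run is unchanged. By (10), $(\mathbb E|\nabla f(x,\xi)|^p)^{1/p}\le s+3\cdot9s\le\sigma$ for all $x$. ∎

## C Proof of the lower bounds for unrestricted steps

Proposition B.3 does not use an upper bound on the step sizes. The main task is therefore to replace the staircase.

**Lemma C.1.** *Let $r>0$, $m\ge10$ and $\bar h<\infty$. There is a random $\frac12$-smooth function $C$ on a fixed finite-dimensional space, with $C(0)=0$, such that (4) and (5) hold for all deterministic step sizes $h_i\ge0$ with $\sum_ih_i\le\bar h$.*

*Proof.* Define $\phi(0)=0$ and
$$\phi'(u)=-\tfrac12\max\big\{0,\min\{u,8r-u\}\big\}.$$
The function $\phi$ is $\frac12$-smooth and decreases from $0$ to $-8r^2$. Put $\Lambda_t=\sum_{i<t}\log(1+h_i/2)$, and run gradient descent on $\phi$ from $u_1=4re^{-\mu}$, where $\mu\ge0$. We claim that
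$$|\phi'(u_t)|\le2re^{-|\Lambda_t-\mu|},\qquad\text{with equality if }\Lambda_t\le\mu.\tag{14}$$

Up to and including the first index with $\Lambda_t>\mu$, we have $u_t=4re^{\Lambda_t-\mu}$. This gives the equality. At that first index,
$$|\phi'(u_t)|=2r\max\{0,\,2-e^{\Lambda_t-\mu}\}\le2re^{\mu-\Lambda_t}.$$
Each later step multiplies $|\phi'|$ by $\max\{0,1-h_i/2\}\le(1+h_i/2)^{-1}$. This proves (14).

Choose an integer $k\ge\bar h/m$, and let $\lambda$ be uniform on $[0,m)$. For $j=0,\dots,k$ put $\mu_j=jm+\lambda$, and define
$$C(y)=\sum_{j=0}^k\Big(\phi\big(4re^{-\mu_j}+y^{(j)}\big)-\phi\big(4re^{-\mu_j}\big)\Big).$$
Summing the squares in (14) on each side of $\Lambda_t$ gives $|\nabla C(y_t)|^2\le8r^2/(1-e^{-2m})\le9r^2$.

At most $1+\Lambda_t/m$ indices satisfy $\mu_j<\Lambda_t$, and each lowers $C$ by at most $8r^2$. The remaining coordinates are in the region where $\phi(u)=-u^2/4$, and together they lower $C$ by at most $4r^2/(1-e^{-2m})\le5r^2$. Since $\Lambda_t\le\frac12\sum_{i<t}h_i$, (4) follows.

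Finally, the interval $[\Lambda_t,\Lambda_t+\log2]$ lies in $[0,(k+1)m)$. It therefore contains some $\mu_j$ with probability $(\log2)/m$. In that case (14) gives $|\nabla C(y_t)|\ge r$, which proves (5). ∎

*Proof of Theorem 3.5.* Keep the parameters of Appendix B. The sum of the reference step sizes is a finite random variable whose law does not depend on $C$ or on the dimension. Choose $\bar h$ such that this sum exceeds $\bar h$ with probability at most $1/8$. The event $\mathcal E'=\mathcal E\cap\{\sum_th_t\le\bar h\}$ then has probability at least $1/2$.

Draw $C$ from Lemma C.1, independently of the samples and the seed. By (4) at $t=1$ and (8), the origin belongs to $\mathcal S$. Lemma A.2, applied in the variables $(y,z,v)$, gives a $1$-smooth $F\ge-\Delta$ with $F(0)=0$ and $\nabla F=\nabla H$ on $\mathcal S$.

The oracle satisfies (ii′). This follows from (10) where $|\nabla F|\le s$, and the oracle is exact elsewhere. Conditioning on the samples and the seed gives (13) with $\mathcal E'$ in place of $\mathcal E$. We fix a realization of $C$ for which this bound holds and apply Proposition B.3. ∎

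*Proof of Theorem 3.6.* We give one example for each term.

For $\sigma>0$, repeat the preceding proof with $p=2$, $h_t=\eta_t$ and $\bar h=\sum_t\eta_t$, but use the oracle $\tilde g$ from (9) at every point. Since $\rho=1$, this oracle is
$$\nabla F(x)+\zeta s\,\frac{e_{j,0}+e_{j,1}}{\sqrt2}.$$
Its noise is centered, independent of $x$, and has norm $s\le\sigma$.

The decisions are now prescribed, so Proposition B.3 holds without (10). For $p=2$, the hypothesis $\Delta\le\sigma^2$ served only to define the last term of $g$ in (9) and to obtain (10). In particular, (8) does not use it. Since $\varepsilon_N^2=\sigma\sqrt{\Delta/N}$, the failure probability is at least
$$c\min\Big\{1,\frac\sigma{r^2}\sqrt{\frac\Delta N}\Big\}.$$

For the other term we use zero noise. Let $k=\min\{N+1,\lfloor\Delta/(8r^2)\rfloor\}$, and let $t_1,\dots,t_k$ be the $k$ most likely values of $\hat t$. With $\phi$ and $\Lambda_t$ as in Lemma C.1, set
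$$F(y)=\sum_{j=1}^k\phi\big(4re^{-\Lambda_{t_j}}+y^{(j)}\big).$$
This function is $1$-smooth and its initial gap is at most $8kr^2\le\Delta$. By (14), its $j$-th partial derivative has magnitude $2r$ at time $t_j$. The failure probability is therefore at least
$$\frac k{N+1}\ge\min\Big\{1,\frac\Delta{32Nr^2}\Big\}.$$
The larger of the two bounds is at least the one claimed. ∎
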